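\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conjecture}[thm]{Conjecture}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}

\title{Doubling at a Random Pin:\\ Isotropy along Growing Ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that if a convex body $K$ and an ellipsoid $E$ in $\R^n$ are translated so that the origin is an independent uniformly random point of each, then with probability $1-\delta$, the linear map that makes $K\cap E$ isotropic leaves $K\cap 2E$ with covariance of trace $O(n/\delta^3)$. Jia, Laddha, Lee and Vempala conjectured a bound of $\widetilde O(n)$ with no random translation. Liu, Peng, Stepin and Tang recently refuted that conjecture by an example with trace $\Omega(n^2)$. In the random position, for fixed $\delta$, every eigenvalue but the largest is at most $e^{O(\sqrt{\log n})}$, while the largest can be of order $n$. If either random point is replaced by the centroid, the trace can again be $\Omega(n^2)$. We also settle the problem for a fixed origin: the number of intermediate radii needed to double the ellipsoid, with trace $O(n)$ in each step, is $\Theta(n^{1/4})$ in the worst case.
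\end{abstract}

\section{Introduction}

A random walk explores a convex body quickly only after the body has been put in a good position, and finding such a position takes random samples. The usual way out of this circle, used by Kannan, Lov\'asz and Simonovits \cite{KLS97}, is to grow the body from a ball. One passes through the bodies $K\cap B(0,t)$ for increasing $t$, and samples each of them in the isotropic position of its predecessor. The schedule is valid if each body is \emph{well-rounded} in that position, i.e., it contains a unit ball and its covariance has trace $\widetilde O(n)$.\footnote{$\widetilde O$ hides polylogarithmic factors. The letters $c,C$ denote positive absolute constants that may change from line to line.} How fast the radius can grow is a question of pure geometry.

Increasing $t$ by a factor $1+1/n$ is safe because the volume changes by a constant factor. Jia, Laddha, Lee and Vempala \cite{JLLV} used Paouris' inequality to allow the factor $1+1/\sqrt n$, and this gave their $\widetilde O(n^{3.5})$ rounding algorithm. They proposed that a factor of $2$ is also safe.

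\begin{conjecture}[Ellipsoid growth \cite{JLLV}]\label{conj}
If $K$ is a convex body, $E$ is an ellipsoid and $K\cap E$ is near-isotropic, then $K\cap 2E$ is well-rounded.
\end{conjecture}

Liu, Peng, Stepin and Tang \cite{LPST} have since found, by a different route, that the query complexity of rounding is $\widetilde\Theta(n^3)$. They also disproved the conjecture.

\begin{thm}[\cite{LPST}]\label{thm:LPST}
There are a symmetric convex body $K$ and a centered ellipsoid $E$ such that $K\cap E$ is isotropic and $\tr\cov(K\cap2E)=\Omega(n^2)$.
\end{thm}

The family $K\cap tE$ involves a choice that seems not to have been examined: the point about which $E$ is dilated, and where that point sits in $K$. We call it the \emph{pin}. Is the failure in Theorem \ref{thm:LPST} a property of the body, or only of the pin? Does every convex body have a pin at which doubling works? We show that it does, and that most pins are good, although the center of a symmetric body can be bad.

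\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|}
\hline
Authors & Pin & Steps per doubling\\
\hline\hline
Kannan--Lov\'asz--Simonovits \cite{KLS97} & fixed & $O(n)$\\ \hline
Jia--Laddha--Lee--Vempala \cite{JLLV} & fixed & $O(\sqrt n)$\\ \hline
Liu--Peng--Stepin--Tang \cite{LPST} & fixed & more than $1$\\ \hline
Theorem \ref{thm:fixed} & fixed & $\Theta(n^{1/4})$\\ \hline
Theorem \ref{thm:main} & random & $1$\\ \hline
\end{tabular}
\caption{Worst-case number of steps to double the radius with trace $O(n)$ per step. In the fourth row the radii depend on the body. The last row holds with any fixed probability less than $1$.}
\end{table}

\subsection{Main results}

For convex bodies $K,L\subset\R^n$ and points $X\in K$, $Y\in L$, let
\[
K_t=(K-X)\cap t(L-Y),\qquad A_t=\cov(K_t).
\]
The pin is \emph{random} if $X$ and $Y$ are independent and uniform in $K$ and $L$. When $K_1$ is made isotropic, it contains a unit ball, and hence so does $K_2$. The covariance of $K_2$ then has the eigenvalues of $A_1^{-1}A_2$.

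\begin{thm}[Random pin]\label{thm:main}
Let $K$ be a convex body and $L$ an ellipsoid in $\R^n$, with a random pin. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A_1^{-1}A_2$. For $0<\delta\le1/2$, with probability at least $1-\delta$,
\[
\lambda_1\le C\delta^{-3}n\qquad\text{and}\qquad
\lambda_k\le C\delta^{-3}e^{C\sqrt{\log(n/k)}}\quad\text{for }2\le k\le n.
\]
In particular, $\tr(A_1^{-1}A_2)\le C\delta^{-3}n$. The same bounds hold for $A_2^{-1}A_1$.
\end{thm}

For fixed $\delta$, this is the conclusion of Conjecture \ref{conj} with no logarithmic loss. It also says that $K_2$ is isotropic up to a factor $n^{o(1)}$, except for its largest and its smallest eigenvalue. One pin serves for a whole chain of bodies.

\begin{cor}[Doubling chain]\label{cor:chain}
Let $B(0,r)\subseteq K\subseteq B(0,R)$ and let $L$ be the unit ball, with a random pin. For $0<\delta\le 1/2$ there are integers $j_0$ and $N=O(\log\frac{nR}{r\delta})$ such that, with probability at least $1-\delta$, the chain $K_{2^{j_0}}\subseteq\dots\subseteq K_{2^{j_0+N}}$ starts with a ball, ends with $K-X$, and has $\tr(A_t^{-1}A_{2t})\le C(N/\delta)^3n$ in every step.
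\end{cor}

One might expect the exceptional eigenvalue to be an artifact of the proof, or expect that it suffices to center the ball at a random point of $K$. Neither is true.

\begin{thm}[Sharpness]\label{thm:sharp}
Each of the following holds with probability $1-o(1)$ as $n\to\infty$.
\begin{enumerate}
\item[(a)] If $K$ and $L$ are unit balls with a random pin, then $\lambda_1\ge cn$.
\item[(b)] For odd $n$, a suitable unconditional body $K$ and a suitable ellipsoid $L$, we have $\lambda_1\ge cn^2$ when $X$ is uniform in $K$ and $Y$ is the center of $L$.
\item[(c)] For the same $K$ and another ellipsoid $L$, we have $\lambda_1\ge cn^2$ when $X$ is the center of $K$ and $Y$ is uniform in $L$.
\end{enumerate}
\end{thm}

Next we determine the cost of a bad pin. A \emph{$T$-schedule of length $N$} is a sequence $1=t_0<\dots<t_N=2$ with $\tr(A_{t_{i-1}}^{-1}A_{t_i})\le T$ for all $i$.

\begin{thm}[Fixed pin]\label{thm:fixed}
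There is an absolute constant $C_0$ such that the following holds for $C_0n\le T\le n^2$. Any two convex bodies, pinned at interior points, have a $T$-schedule of length at most $C\sqrt n/T^{1/4}$. There are an unconditional body and an ellipsoid, pinned at their centers, for which every $T$-schedule has length at least $c\sqrt n/T^{1/4}$.
\end{thm}

Finally, the improvement from $n^2$ to $n$ persists beyond ellipsoids, on average and for each fixed direction.

\begin{thm}[General bodies]\label{thm:general}
Let $K,L\subset\R^n$ be any convex bodies, with a random pin. For every fixed $\theta\in\R^n$,
\[
\E\,(\theta^\top A_2\theta)^{1/2}\le C\sqrt n\;\E\,(\theta^\top A_1\theta)^{1/2},
\]
and the same holds with $A_1$ and $A_2$ exchanged.
\end{thm}

These results are geometric. We claim no new query bound, since the bound of \cite{LPST} is already optimal up to logarithms. That paper also reports an earlier algorithm with about $n^{13/4}$ queries, which is the cost of $n^{1/4}$ cubic phases, so the upper bound in Theorem \ref{thm:fixed} may be implicit there. We use the definition of well-rounded in \cite[Definition 2.2]{JLLV}, which concerns the covariance. We do not claim that the centroid moves by only $O(\sqrt n)$.

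\subsection{Approach}

At a random pin, the center $z_t=X-tY$ of the ball is a noisy observation of $X$. Given this observation, $X$ is uniform in $X+K_t$. If the noise were Gaussian, the conditional law would be a state of Eldan's stochastic localization \cite{Eld}. The covariance of that process is driven by third moments, and these now have a dimension-free bound \cite{Let}. Tracking traces of powers, as in \cite{Eld,Chen}, shows that one more observation changes the covariance only mildly. Our observations $z_1$ and $z_2$ share their noise, and neither refines the other. We compare both with a third, independent observation (Lemma \ref{lem:gauss}).

The second step replaces Gaussians by balls. They do behave differently, as Theorem \ref{thm:sharp}(a) shows. We lift $K$ to the region above the paraboloid in $\R^{n+1}$, in the manner of slice sampling \cite{Neal} and of \cite{KV}, and carry out the Gaussian comparison there. After lifting, a ball is a hyperplane section. We show that this hyperplane is unlikely to lie far in the tail (Lemma \ref{lem:typical}), so the covariance of the section is close to a Schur complement (Lemma \ref{lem:slice}). The natural parametrizations of the two hyperplanes differ by a map of rank one and norm $|z_1-z_2|=O(\sqrt n)$. This accounts for the one exceptional eigenvalue and for its size.

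For a fixed pin, the covariance can jump only where the concave function $t\mapsto\log\vol K_t$ bends. That a small Brunn--Minkowski deficit constrains covariances is an idea of Eldan and Klartag \cite{EK}. We prove a trace version of it, spend the total available bending as evenly as possible, and give a matching example.

\section{Preliminaries}

We assume $n\ge2$. For positive definite $P,Q$, we write $\lambda_k(P^{-1}Q)$ for the $k$-th largest eigenvalue. By the min-max principle, it increases with $Q$ and decreases with $P$. We use freely that marginals of logconcave functions are logconcave. We also use that a logconcave function times $e^{-s|x|^2/2}$, once normalized, has covariance at most $I/s$ \cite{BL}. A distribution is \emph{isotropic} if it has mean zero and covariance $I$. We need three facts about such distributions.

\begin{lem}[\cite{LV07,Kla07}]\label{lem:lowdim}
An isotropic logconcave density $g$ on $\R$ or $\R^2$ satisfies $g(x)\le Ce^{-c|x|}$ for all $x$, and $g(x)\ge c$ for $|x|\le c$.
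\end{lem}

\begin{lem}[\cite{Pao}]\label{lem:paouris}
If $\omega$ is isotropic and logconcave in $\R^n$, then $\P(|\omega|\ge r)\le e^{-cr}$ for $r\ge C\sqrt n$.
\end{lem}

\begin{thm}[\cite{Let}]\label{thm:quad}
If $\omega$ is isotropic and logconcave, in any dimension, then $\Var(\omega^\top M\omega)\le\kappa\|M\|_F^2$ for every symmetric matrix $M$, where $\kappa$ is an absolute constant.
\end{thm}

Theorem \ref{thm:quad} is the quadratic case of the KLS conjecture; see \cite{BKL} for the general case. It matters here that $\kappa$ is a constant, because our bounds are exponential in $\kappa$.

\section{Random Pin}

\subsection{Gaussian weights}

Write points of $\R^{n+1}$ as $(x,u)$, and let $e_0=(0,1)$. For $s\ge1$ and $y\in\R^n$, let $\pi_{s,y}$ be the distribution on $K$ with density proportional to $e^{y\cdot x-s|x|^2/2}$.

\begin{defn}\label{def:lift}
The \emph{lifted covariance} $S(s,y)$ is the covariance of $w=(x,\frac12|x|^2+\xi)$, where $x\sim\pi_{s,y}$ and $\xi$ is an independent exponential variable of mean $1$.
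\end{defn}

The density of $w$ is proportional to $e^{-u+y\cdot x-(s-1)|x|^2/2}$ on the convex set $\{x\in K,\ u\ge|x|^2/2\}$, so it is logconcave. Also,
\begin{equation}\label{eq:S}
S(s,y)=\cov_{\pi_{s,y}}\big(x,\tfrac12|x|^2\big)+e_0e_0^\top,
\end{equation}
and the upper left $n\times n$ block of this matrix is at most $I$. The next lemma is proved in Appendix \ref{app:gauss}.

\begin{lem}\label{lem:gauss}
\begin{enumerate}
\item[(a)] For $s\ge 1$ and all $y,y'$, we have $S(s,y')\preceq e^{C|y-y'|}S(s,y)$.
\item[(b)] Let $X$ be uniform in $K$ and $s_1,s_2\in[1,4]$. Let $G_1,G_2$ be standard Gaussian vectors, each independent of $X$ but possibly dependent on each other. Put $S_i=S(s_i,s_iX+\sqrt{s_i}\,G_i)$. For every integer $p\ge1$,
\[
\E\tr\big((S_1^{-1}S_2)^p\big)\le(n+1)e^{Cp^2}.
\]
\end{enumerate}
\end{lem}

\subsection{From Gaussians to balls}

Fix $\sigma\in[\frac12,1]$ and define
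\[
p(z,\ell)=e^{-\ell}\vol\{x\in K:\ |x-z|^2\le2\sigma^2\ell\}.
\]
For $M\ge6$, call $z$ \emph{$M$-typical} at scale $\sigma$ if $p(z,n/2)\ge\frac1M\sup_\ell p(z,\ell)$. We prove the following in Appendix \ref{app:typical}.

\begin{lem}\label{lem:typical}
Let $X$ and $U$ be independent and uniform in $K$ and $B(0,\sigma\sqrt n)$. Then $X-U$ is $M$-typical with probability at least $1-C\log^2M/M$.
\end{lem}

At a typical center, the lifted covariance determines the covariance of the intersection with the ball.

\begin{lem}\label{lem:slice}
Let $z$ be $M$-typical. Put $S=S(\sigma^{-2},\sigma^{-2}z)$, let $J:\R^n\to\R^{n+1}$ be the map $Jv=(v,z\cdot v)$, and let $\Gamma=(J^\top S^{-1}J)^{-1}$. Then
\[
cM^{-2}\,\Gamma\preceq\cov\big(K\cap B(z,\sigma\sqrt n)\big)\preceq C\log^2M\cdot\Gamma.
\]
\end{lem}

\begin{proof}
First consider an isotropic logconcave vector $\omega$ and a unit vector $e$. Suppose that the density of $e\cdot\omega$ at a point $\beta$ is at least $1/M$ times its maximum. It is then at least $c/M$. Let $a\perp e$ be a unit vector, and apply Lemma \ref{lem:lowdim} to $(a\cdot\omega,e\cdot\omega)$. The conditional density of $a\cdot\omega$ given $e\cdot\omega=\beta$ is at most $CMe^{-c|\alpha|}$ at each point $\alpha$. A density with this bound has variance between $cM^{-2}$ and $C\log^2M$. So the conditional covariance of $\omega$ lies between $cM^{-2}\Pi$ and $C\log^2M\cdot\Pi$, where $\Pi$ is the orthogonal projection onto $e^\perp$.

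Now let $x\sim\pi_{\sigma^{-2},\sigma^{-2}z}$ and $w'=(x,\frac12|x|^2+\sigma^2\xi)$. By \eqref{eq:S}, its covariance $S'$ satisfies $S/16\preceq S'\preceq S$. The density of $w'$ on $\{x\in K,\ u\ge|x|^2/2\}$ is proportional to $e^{-\ell}$, where
\[
\ell=\sigma^{-2}\big(u-z\cdot x+\tfrac12|z|^2\big)
\]
is an affine function of $w'$. The constraint $u\ge|x|^2/2$ reads $|x-z|^2\le2\sigma^2\ell$. Hence $\ell$ has density proportional to $p(z,\cdot)$, and given $\ell=n/2$, the point $x$ is uniform in $K\cap B(z,\sigma\sqrt n)$. If $A$ is the covariance of this body, the conditional covariance of $w'$ is $JAJ^\top$.

Apply the first paragraph to $\omega=S'^{-1/2}(w'-\E w')$. With $W=S'^{-1/2}J$, the conditional covariance is $WAW^\top$, and $\Pi=W(W^\top W)^{-1}W^\top$. Since $W$ is injective, $A$ is between $cM^{-2}$ and $C\log^2M$ times $(W^\top W)^{-1}$. This last matrix is between $\Gamma/16$ and $\Gamma$.
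\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The statement is unchanged by translating $L$ or by applying one invertible linear map to both bodies. So assume $L=B(0,\sqrt n/2)$. For $t\in\{1,2\}$, put $\sigma_t=t/2$, $s_t=\sigma_t^{-2}$ and $z_t=X-tY$. Then
\[
X+K_t=K\cap B(z_t,\sigma_t\sqrt n).
\]
Let $S_t,J_t,\Gamma_t$ be as in Lemma \ref{lem:slice} for $(\sigma_t,z_t)$. Below, $(i,j)$ is either $(1,2)$ or $(2,1)$.

\emph{Comparing $S_1$ and $S_2$.} Let $\rho$ be the length of an independent standard Gaussian vector in $\R^{n+2}$. The uniform distribution on the unit sphere of $\R^{n+2}$ projects to the uniform distribution on the unit ball of $\R^n$. Therefore $G=-2\rho Y/\sqrt n$ is a standard Gaussian vector independent of $X$. Moreover,
\[
\big|s_tz_t-(s_tX+\sqrt{s_t}\,G)\big|\le2|\rho-\sqrt n|.
\]
With probability $1-\delta/4$, the right side is at most $C\sqrt{\log(1/\delta)}$. In that case, Lemma \ref{lem:gauss}(a) shows that $S_t$ is within a factor $e^{C\sqrt{\log(1/\delta)}}$ of $\widehat S_t=S(s_t,s_tX+\sqrt{s_t}\,G)$.

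By Lemma \ref{lem:gauss}(b) and Markov's inequality, with probability $1-\delta/4$,
\[
k\,\lambda_k(\widehat S_i^{-1}\widehat S_j)^p\le\tr\big((\widehat S_i^{-1}\widehat S_j)^p\big)\le2^{p+3}\delta^{-1}(n+1)e^{Cp^2}
\]
for all $k$, all integers $p\ge1$ and both orders. Choosing $p=\big\lceil\sqrt{\log((n+1)/(k\delta))}\big\rceil$ gives
\begin{equation}\label{eq:mu}
\mu_k:=\lambda_k(S_i^{-1}S_j)\le Ce^{C\sqrt{\log(1/\delta)}}\,e^{C\sqrt{\log((n+1)/k)}}.
\end{equation}

\emph{Comparing $\Gamma_1$ and $\Gamma_2$.} Let $d=z_i-z_j=\pm Y$, so that $|d|^2\le n/4$ and $J_i=J_j+e_0d^\top$. By \eqref{eq:S} we have $S_i\succeq e_0e_0^\top$, which means $e_0^\top S_i^{-1}e_0\le1$. Hence
\[
\Gamma_i^{-1}=J_i^\top S_i^{-1}J_i\preceq2J_j^\top S_i^{-1}J_j+2dd^\top.
\]
The matrix $V=S_j^{-1/2}J_j\Gamma_j^{1/2}$ satisfies $V^\top V=I$, and
\[
\Gamma_j^{1/2}\Gamma_i^{-1}\Gamma_j^{1/2}\preceq2V^\top\big(S_j^{1/2}S_i^{-1}S_j^{1/2}\big)V+2\,\Gamma_j^{1/2}dd^\top\Gamma_j^{1/2}.
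\]
The $k$-th eigenvalue of the first term is at most $2\mu_k$. From $VV^\top\preceq I$ we get $J_j\Gamma_jJ_j^\top\preceq S_j$, and the upper left block of this inequality gives $\Gamma_j\preceq I$. So the second term has rank at most one and norm at most $n/2$. By Weyl's inequalities,
\begin{equation}\label{eq:gamma}
\lambda_1(\Gamma_i^{-1}\Gamma_j)\le2\mu_1+n/2,\qquad\lambda_k(\Gamma_i^{-1}\Gamma_j)\le2\mu_{k-1}\quad(k\ge2).
\end{equation}

\emph{Comparing $A_1$ and $A_2$.} Take $M=C\delta^{-1}\log^2(2/\delta)$. By Lemma \ref{lem:typical}, both centers are $M$-typical at their scales with probability $1-\delta/2$. Then Lemma \ref{lem:slice} gives
\[
\lambda_k(A_i^{-1}A_j)\le CM^2\log^2M\cdot\lambda_k(\Gamma_i^{-1}\Gamma_j).
\]
Now combine this with \eqref{eq:mu} and \eqref{eq:gamma}. The factors that depend on $\delta$ have product at most $C\delta^{-3}$, and $(n+1)/(k-1)\le4n/k$ for $k\ge2$. Finally, $e^{C\sqrt{\log a}}=O(\sqrt a)$ for $a\ge1$. This gives the bound on $\lambda_1$, and it gives the bound on the trace because $\sum_{k\le n}\sqrt{n/k}\le2n$.
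\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:chain}]
Let $\varepsilon=\delta/(4n)$. With probability $1-\delta/2$, we have $X\in(1-\varepsilon)K$ and $Y\in(1-\varepsilon)L$. Then $B(0,\varepsilon r)\subseteq K-X\subseteq B(0,2R)$ and $B(0,\varepsilon)\subseteq L-Y\subseteq B(0,2)$. So $K_t$ is a ball for $t\le\varepsilon r/2$, and it equals $K-X$ for $t\ge2R/\varepsilon$. Apply Theorem \ref{thm:main}, with failure probability $\delta/(2N)$, to each of the $N$ doublings that span this range.
\end{proof}

\subsection{Sharpness}

To bound $\lambda_1$ from below, it is enough to compare the two variances of a single linear function.

\begin{proof}[Proof of Theorem \ref{thm:sharp}(a)]
With probability $1-o(1)$, we have $|X|,|Y|=1-o(1)$ and $X\cdot Y=o(1)$. Here $X+K_t=B(0,1)\cap B(z_t,t)$ with $z_t=X-tY$. Also $|z_1|\to\sqrt2$, and the squared cosine of the angle between $z_1$ and $z_2$ tends to $9/10$. Let $\theta=z_1/|z_1|$.

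On $X+K_1$, the variable $a=\theta\cdot x-|z_1|/2$ has density proportional to
\[
\big(1-(|z_1|/2+|a|)^2\big)_+^{(n-1)/2}.
\]
Its logarithm decreases in $|a|$ at rate at least $cn$, so $\theta^\top A_1\theta\le C/n^2$.

The body $X+K_2$ is a body of revolution about the line spanned by $z_2$. It contains $X+K_1$, and hence a ball of radius $1/4$. Comparing volumes, only a fraction $o(1)$ of it lies within distance $1/8$ of the axis. By rotational symmetry, $A_2$ is at least $c/n$ times the projection onto $z_2^\perp$. Therefore $\theta^\top A_2\theta\ge c/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(b) and (c)]
Let $n=2d+1$, with coordinates $(x,y,s)\in\R^d\times\R^d\times\R$. Take
\begin{align*}
K&=\{|x|^2+|y|^2\le2,\ \ |x|^2+|s|\le1.1,\ \ |s|\le0.05\},\\
L&=\{|y|^2+\eta^2(|x|^2+s^2)\le b\},
\end{align*}
with $b=1$ in case (b) and $b=2$ in case (c). For fixed $d$, let $\eta\to0$. The body $X+K_t$ converges to the part of $K$ on which
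\[
\text{(b)}\quad|y-y_0|^2\le t^2,\qquad\qquad\text{(c)}\quad|y+ty_0|^2\le t^2(2-|\omega|^2).
\]
In (b), $y_0$ is the $y$-component of $X$. In (c), $(\omega,y_0)$ is uniform in the ball of radius $\sqrt2$ in $\R^{d+1}\times\R^d$. The covariances converge as well, so it suffices to treat these limits and then choose $\eta$ small.

We have $|y_0|\to1$ and $|\omega|\to1$ in probability as $d\to\infty$. In (b) this holds because $K$ fills a fraction $1-o(1)$ of $\{|x|^2+|y|^2\le2\}\times[-0.05,0.05]$. Thus, for a unit vector $e$ and up to errors $o(1)$ in the coefficients, the new constraint is $|y|^2\le2\alpha\,e\cdot y+\beta$. For $t=1$ we have $(\alpha,\beta)=(1,0)$ in both cases. For $t=2$ we have $(\alpha,\beta)=(1,3)$ in case (b) and $(2,0)$ in case (c).

Let $V_t(h)$ be the volume of the set of $(x,y)$ that satisfy this constraint together with $|x|^2+|y|^2\le2$ and $|x|^2\le h$. The function $V_t$ is logconcave, and the density of $s$ is proportional to $V_t(1.1-|s|)$ on $[-0.05,0.05]$. Use the variables $p=|x|^2$, $a=e\cdot y$ and $q=|y|^2-a^2$. The volume element is $c_d\,p^{(d-2)/2}q^{(d-3)/2}\,dp\,dq\,da$. By Laplace's method, the part on which $p$ lies in a fixed interval $I\subset[0,2)$ has volume $c_d(\max_Ig+o(1))^{d/2}$, where
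\[
g(p)=p\cdot\max_a\,\min\{2-p-a^2,\ 2\alpha a+\beta-a^2\}.
\]
For the three pairs $(\alpha,\beta)$ above, $g(p)$ equals respectively
\[
p(1-p^2/4),\qquad p(2-p),\qquad p(2-p)(14+p)/16.
\]

The first function increases up to $p=2/\sqrt3>1.15$. So $V_1(1.15)\ge e^{cd}V_1(1.1)$, and by concavity $\log V_1$ has slope at least $cd$ to the left of $1.1$. Hence $s$ has variance $O(d^{-2})$ on $K_1$.

The other two functions are logconcave and have negative derivative at $1.05$. So $V_2(1.05)=(1-o(1))V_2(1.1)$. Hence $s$ is nearly uniform on an interval of length $0.1$, and it has variance at least $c$ on $K_2$.
\end{proof}

\section{Fixed Pin}

We start by converting a Brunn--Minkowski deficit into a bound on the trace.

\begin{lem}\label{lem:deficit}
Let $Q_-,Q,Q_+$ be convex bodies with $\frac12(Q_-+Q_+)\subseteq Q$ and $\vol Q\le e^D\sqrt{\vol Q_-\vol Q_+}$. Then $\tr\big(\cov(Q)^{-1}\cov(Q_+)\big)\le C(n+D^2)$.
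\end{lem}

\begin{proof}
Assume that $Q$ is isotropic. Let $U_-$ be uniform in $Q_-$, and let $U_+=\nabla\varphi(U_-)$ be its image under the Brenier map onto the uniform distribution on $Q_+$. By McCann's change of variables \cite{McC} and the inequality $\det\frac12(I+\nabla^2\varphi)\ge(\det\nabla^2\varphi)^{1/2}$, the midpoint $U=\frac12(U_-+U_+)$ has density at most $(\vol Q_-\vol Q_+)^{-1/2}\le e^D/\vol Q$. It takes values in $Q$. Lemma \ref{lem:paouris} therefore gives $\P(|U|\ge r)\le e^{D-cr}$ for $r\ge C\sqrt n$, and so $\E|U|^2\le C(n+D^2)$.

The map $\nabla\varphi$ is monotone. With primes denoting an independent copy,
\[
\tr\cov(U_-,U_+)=\tfrac12\E\,(U_--U_-')\cdot(U_+-U_+')\ge0.
\]
Hence $\tr\cov(U_+)\le4\tr\cov(U)\le4\E|U|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}, upper bound]
Let $f(t)=\log\vol K_t$. This function is nondecreasing. It is concave because $\frac12(K_{t-h}+K_{t+h})\subseteq K_t$. To a dyadic interval $[t,t+h]\subseteq[1,2]$ with $h\le1/2$, assign the deficit
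\[
f(t)-\tfrac12\big(f(t-h)+f(t+h)\big)\ge0.
\]
The deficits of the intervals of length $h$ telescope. Since $(1-h)K_1\subseteq K_{1-h}$, their sum is at most $\frac12(f(1)-f(1-h))\le nh$.

Let $D=c\sqrt T$, and call an interval bad if its deficit exceeds $D$. There are at most $\min\{1/h,\,nh/D\}$ bad intervals of length $h$, and hence $O(\sqrt{n/D})$ in all. Start with the two halves of $[1,2]$ and bisect bad intervals until none is left. This produces $O(\sqrt{n/D})$ intervals. By Lemma \ref{lem:deficit}, each has $\tr(A_t^{-1}A_{t+h})\le C(n+D^2)$, which is at most $T$ if $c$ is small and $C_0$ is large.
\end{proof}

For the lower bound, we build a body with $k$ special coordinates. One after another, their marginals change from sharply peaked to flat.

\begin{proof}[Proof of Theorem \ref{thm:fixed}, lower bound]
Let $k=\lfloor c_1\sqrt n/T^{1/4}\rfloor$ for a small constant $c_1$. We may assume $k\ge1$, which forces $n$ to be large. Put $d=\lfloor n/(8k)\rfloor$ and $n_0=n-k(d+1)$, so that $d\ge2$ and $n_0-1\ge4kd$. Let $\tau_j=1+(j-1)/k$. With $x\in\R^{n_0}$, $y_j\in\R^d$ and $s_j\in\R$, define
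\[
K=\{|x|+|y_j|\le3\ \text{ and }\ |y_j|+|s_j|\le3-\tau_j\quad\text{for }1\le j\le k\}.
\]
For now, let $L$ be the cylinder $\{|x|\le1\}$, and pin both sets at $0$. In $K_t$, given $|x|=u$, the density of $s_j$ is proportional to
\[
\big(\min\{3-u,\ 3-\tau_j-|s|\}\big)_+^d .
\]
If $t\le\tau_j$, this equals $(3-\tau_j-|s|)_+^d$, and so $\Var s_j\le8/d^2$.

Suppose instead that $\tau_{j+1}\le t\le2$. The density of $u$ on $[0,t]$ is $u^{n_0-1}(3-u)^{kd}$ times a nondecreasing function. Its logarithm has slope at least $(n_0-1)/2-kd\ge kd$. So $u\ge t-\frac1{2k}\ge\tau_j+\frac1{2k}$ with probability at least $1-e^{-d/2}\ge\frac12$. For such $u$, the conditional density of $s_j$ attains its maximum on all of $[-\frac1{2k},\frac1{2k}]$. It is then at most $k$, and its variance is at least $1/(12k^2)$. Thus $\Var s_j\ge1/(24k^2)$.

It follows that whenever $t\le\tau_j$ and $t'\ge\tau_{j+1}$,
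\[
\tr(A_t^{-1}A_{t'})\ge\frac{d^2}{192k^2}\ge\frac{cn^2}{k^4}>2T,
\]
provided $c_1$ is small. Now replace the cylinder by the ellipsoid $\{|x|^2+\eta^2\sum_j(|y_j|^2+s_j^2)\le1\}$. As $\eta\to0$, the covariances converge uniformly for $t\in[1,2]$, so these traces still exceed $T$ for small $\eta$. Every $T$-schedule must then contain a point of each of the $k$ intervals $(\tau_j,\tau_{j+1})$.
\end{proof}

\section{General Convex Bodies}

For a point $x$ in a convex body $Q$, let $h_Q(x,\theta)=\max\{\theta\cdot v:\ x\pm v\in Q\}$. This is the support function of the Macbeath region \cite{Mac} at $x$, moved to the origin. At the pin, it changes by at most a factor of $2$ under doubling. On average, it determines the standard deviation up to a factor of $\sqrt n$.

\begin{lem}\label{lem:macbeath}
Let $x$ be uniform in a convex body $Q\subset\R^n$, and let $\sigma^2=\Var(\theta\cdot x)$. Then $c\sigma\le\E\,h_Q(x,\theta)\le10\sqrt n\,\sigma$.
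\end{lem}

\begin{proof}
Assume $\E x=0$, $|\theta|=1$ and $\sigma=1$. Let $Q_s=Q\cap\{\theta\cdot x=s\}$. By Lemma \ref{lem:lowdim}, there is a constant $a>0$ with $\vol_{n-1}Q_s\ge a\vol Q$ for $|s|\le2a$. For $|s|\le a$, the Brunn--Minkowski inequality gives the same bound for $\frac12(Q_{s-a}+Q_{s+a})\subseteq Q_s$. On this set $h_Q\ge a$. So $\P(h_Q\ge a)\ge2a^2$, which proves the lower bound.

For the upper bound, let $\Lambda(y)=\log\int_Qe^{y\cdot x}dx$. Fix $R>0$, and for $|\eta|\le1$ let
\[
F_\eta(y)=\tfrac{1+\eta}2\nabla\Lambda(y+R\theta)+\tfrac{1-\eta}2\nabla\Lambda(y-R\theta).
\]
This is the gradient of a function that has positive definite Hessian and differs from $\Lambda$ by a bounded amount. Like $\nabla\Lambda$, it is therefore a diffeomorphism from $\R^n$ onto the interior of $Q$. Since $F_\eta$ is affine in $\eta$, we can write $F_\eta\circ F_0^{-1}(x)=x+\eta v(x)$.

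Let $H_\pm=\nabla^2\Lambda(y\pm R\theta)$. The derivative of $v$ is $(H_+-H_-)(H_++H_-)^{-1}$, whose eigenvalues lie in $(-1,1)$. Take $\eta=1/(2\sqrt n)$. The Jacobian determinants $D_\pm(x)$ of $x\mapsto x\pm\eta v(x)$ then satisfy $D_+D_-\ge(1-\eta^2)^n\ge3/4$. At each $x$ one of them is at least $1/2$, and so
\[
\eta\,|\theta\cdot v|\le|\theta\cdot x|+2D_+\,|\theta\cdot(x+\eta v)|+2D_-\,|\theta\cdot(x-\eta v)|.
\]
By a change of variables, the right side has expectation $5\,\E|\theta\cdot x|\le5$. Hence $\E|\theta\cdot v|\le10\sqrt n$.

The Legendre transform $\Lambda^*$ satisfies $\nabla\Lambda^*(x+v)-\nabla\Lambda^*(x-v)=2R\theta$. Thus $v(x)$ minimizes $\Lambda^*(x+v)+\Lambda^*(x-v)-2R\,\theta\cdot v$. As $\Lambda^*$ is bounded below and finite in the interior of $Q$, we get $\theta\cdot v(x)\to h_Q(x,\theta)$ when $R\to\infty$. Fatou's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
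Given $z=X-tY$, the point $X$ is uniform in $K\cap(z+tL)=X+K_t$. Apply Lemma \ref{lem:macbeath} conditionally on $z$ to get
\[
c\,\E(\theta^\top A_t\theta)^{1/2}\le\E\,h_{K_t}(0,\theta)\le10\sqrt n\,\E(\theta^\top A_t\theta)^{1/2}.
\]
Since $K_1\subseteq K_2\subseteq2K_1$, we have $h_{K_1}(0,\theta)\le h_{K_2}(0,\theta)\le2h_{K_1}(0,\theta)$.
\end{proof}

\subsection{Further improvement}Theorem \ref{thm:general} does not cover directions that depend on the pin, and Theorem \ref{thm:sharp}(a) shows that these matter. Applying that example in each factor of a product of $k\ll n$ balls gives $\Omega(k)$ eigenvalues of order $n/k$. So the eigenvalue bounds of Theorem \ref{thm:main} fail for general $L$. The trace bound may still hold, and we leave this open.

\begin{conjecture}
For any two convex bodies in $\R^n$ with a random pin, $\tr(A_1^{-1}A_2)=\widetilde O(n)$ with probability at least $0.9$.
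\end{conjecture}

\appendix

\section{The Center Is Typical}\label{app:typical}

The radius of our ball is prescribed, so we cannot average over the level $\ell$. We use instead that $n/2$ is the mode of its marginal distribution.

\begin{proof}[Proof of Lemma \ref{lem:typical}]
The set $\{(x,z,\ell):x\in K,\ |x-z|^2\le2\sigma^2\ell\}$ is convex, so $p$ is logconcave in $(z,\ell)$. The function $f(\ell)=\int p(z,\ell)\,dz$ is proportional to $\ell_+^{n/2}e^{-\ell}$, which is largest at $\ell_0=n/2$. The point $z=X-U$ has density $p(z,\ell_0)/f(\ell_0)$. Consider the random function
\[
r(h)=\frac{p(z,\ell_0+h)}{p(z,\ell_0)}.
\]
It is logconcave, with $r(0)=1$ and $\E\,r(h)\le f(\ell_0+h)/f(\ell_0)\le1$. We must bound the probability that $\sup r>M$. We treat $h>0$; the argument for $h<0$ is identical.

Define
\[
\phi(h)=\E\min\{1,r(h)\}=\frac1{f(\ell_0)}\int\min\{p(z,\ell_0),\,p(z,\ell_0+h)\}\,dz.
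\]
The integrand is logconcave in $(z,h)$, so $\phi$ is logconcave. It is also continuous, equals $1$ at $0$, and tends to $0$ at infinity. Choose $h_0>0$ with $\phi(h_0)=1/2$. Logconcavity gives $\phi(h)\ge2^{-h/h_0}\ge1-h/h_0$ for $h\le h_0$, and $\phi(h)\le2^{-h/h_0}$ for $h\ge h_0$.

Since $\E\,r\le1$, we have $\E(r-1)_+\le\E(1-r)_+=1-\phi$. For $m=M/e\ge2$, it follows that
\[
\P(r(h)\ge m)\le\min\Big\{\frac{2(1-\phi(h))}m,\ \phi(h)\Big\}.
\]
Splitting the integral at $h_0$,
\[
\E\int_0^\infty\mathbf 1\{r(h)\ge m\}\,\frac{dh}h\le\frac2m+\int_1^\infty\min\{2/m,\,2^{-a}\}\,da\le\frac{C\log M}M.
\]
If $r(h^*)\ge M$ for some $h^*>0$, then by logconcavity $r\ge M/e$ on $[(1-1/\log M)h^*,\,h^*]$. In that event, the integral on the left is at least $1/\log M$. By Markov's inequality, the event has probability at most $C\log^2M/M$.
\end{proof}

\section{Proof of the Gaussian Comparison}\label{app:gauss}

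Let $w$ and $S=S(s,y)$ be as in Definition \ref{def:lift}, and let $\bar w=w-\E w$. Let $P$ be the projection of $\R^{n+1}$ onto the coordinates $e_1,\dots,e_n$ of $x$. For $1\le i\le n$, put
\[
T_i=\E\,\bar w_i\,\bar w\bar w^\top,\qquad H_i=S^{-1/2}T_iS^{-1/2}.
\]
The independent variable $\xi$ does not contribute to $T_i$.

\begin{lem}\label{lem:third}
For $s\ge1$, we have $S^{1/2}PS^{1/2}\preceq I$ and $\sum_{i=1}^nH_i^2\preceq\kappa I$.
\end{lem}

\begin{proof}
The matrix $S^{1/2}PS^{1/2}$ has the same norm as $PSP$, and this norm is at most $1$. Let $\omega=S^{-1/2}\bar w$, which is isotropic and logconcave. For a unit vector $a$, let $M=\E\,(a\cdot\omega)\,\omega\omega^\top$. By Cauchy--Schwarz and Theorem \ref{thm:quad},
\[
\|M\|_F^2=\cov(a\cdot\omega,\ \omega^\top M\omega)\le\sqrt\kappa\,\|M\|_F .
\]
The third moment tensor is symmetric, so $H_ia=MS^{1/2}e_i$. Therefore
\[
\sum_i|H_ia|^2=\tr\big(MS^{1/2}PS^{1/2}M\big)\le\|M\|_F^2\le\kappa.\qedhere
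\]
\end{proof}

We use stochastic localization in its filtering form \cite{Eld,EM}. Let $X$ be uniform in $K$, let $B_s$ be an independent Brownian motion, and put $y_s=sX+B_s$. Given the path of $y$ up to time $s$, the law of $X$ is $\pi_s=\pi_{s,y_s}$. There is a Brownian motion $W$, in the filtration of $y$, such that $d\,\E_{\pi_s}f=\cov_{\pi_s}(f,x)\cdot dW_s$ for every bounded function $f$. Applying this and It\^o's formula to \eqref{eq:S}, the process $\Sigma_s=S(s,y_s)$ satisfies
\begin{equation}\label{eq:sde}
d\Sigma=\sum_{i=1}^nT_i\,dW_i-\Sigma P\Sigma\,ds .
\end{equation}

\begin{lem}\label{lem:onestep}
For $1\le a\le b$ and every integer $p\ge1$, both $\E\tr((\Sigma_a^{-1}\Sigma_b)^p)$ and $\E\tr((\Sigma_b^{-1}\Sigma_a)^p)$ are at most $(n+1)e^{(1+\kappa)p^2(b-a)}$.
\end{lem}

\begin{proof}
For $s\ge a$, let $R=\Sigma_a^{-1/2}\Sigma_s\Sigma_a^{-1/2}$. The matrix $O=R^{-1/2}\Sigma_a^{-1/2}\Sigma_s^{1/2}$ is orthogonal. Put $N_i=OH_iO^\top$ and $D=O\Sigma_s^{1/2}P\Sigma_s^{1/2}O^\top$. Lemma \ref{lem:third} gives $\sum N_i^2\preceq\kappa I$ and $0\preceq D\preceq I$. By \eqref{eq:sde} and It\^o's formula,
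\begin{align*}
dR&=R^{1/2}\Big(\sum_iN_i\,dW_i-D\,ds\Big)R^{1/2},\\
d(R^{-1})&=R^{-1/2}\Big(-\sum_iN_i\,dW_i+\Big(D+\sum_iN_i^2\Big)ds\Big)R^{-1/2}.
\end{align*}
So for $Q=R$ and for $Q=R^{-1}$, the drift of $\tr Q^p$ is at most
\[
p(1+\kappa)\tr Q^p+\frac p2\sum_i\sum_{j=1}^{p-1}\tr\big(Q^jN_iQ^{p-j}N_i\big).
\]
In an eigenbasis of $Q$, the weighted AM-GM inequality shows that $\tr(Q^jN_iQ^{p-j}N_i)\le\tr(Q^pN_i^2)$. The drift is therefore at most $(1+\kappa)p^2\tr Q^p$. Hence $e^{-(1+\kappa)p^2(s-a)}\tr Q^p$ is a nonnegative local supermartingale, and so a supermartingale. Its value at $s=a$ is $n+1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
For (a), differentiating \eqref{eq:S} gives $\partial S/\partial y_i=T_i$. By Lemma \ref{lem:third} and Cauchy--Schwarz, $\sum_iv_iH_i$ has operator norm at most $\sqrt\kappa\,|v|$. So the derivative of $S$ in the direction $v$ is at most $\sqrt\kappa\,|v|\,S$. Integrate along the segment from $y$ to $y'$.

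For (b), write $\zeta_i=s_iX+\sqrt{s_i}\,G_i$. Let $\zeta_0=X+G_0$, where $G_0$ is a standard Gaussian vector independent of everything else. Consider the five matrices
\begin{gather*}
Q_0=S(s_1,\zeta_1),\qquad Q_1=S(s_1+1,\zeta_1+\zeta_0),\qquad Q_2=S(1,\zeta_0),\\
Q_3=S(s_2+1,\zeta_2+\zeta_0),\qquad Q_4=S(s_2,\zeta_2).
\end{gather*}
For $i=1,2$, the pair $(\zeta_i,\zeta_i+\zeta_0)$ has the law of $(y_{s_i},y_{s_i+1})$, and the pair $(\zeta_0,\zeta_0+\zeta_i)$ has the law of $(y_1,y_{1+s_i})$. Thus Lemma \ref{lem:onestep} applies to each consecutive pair of matrices, with $b-a\le4$.

The matrix $Q_0^{-1/2}Q_4^{1/2}$ is the product of the four matrices $Q_{j-1}^{-1/2}Q_j^{1/2}$. H\"older's inequality for the Schatten norms of orders $2p$ and $8p$ gives
\[
\tr\big((Q_0^{-1}Q_4)^p\big)\le\prod_{j=1}^4\Big(\tr\big((Q_{j-1}^{-1}Q_j)^{4p}\big)\Big)^{1/4}.
\]
Taking expectations and using H\"older's inequality again, we obtain the bound $(n+1)e^{64(1+\kappa)p^2}$.
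\end{proof}

\end{document}
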